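# Marginalization in Chain Graph Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Johnson and Hoeting (2003) asserts that marginalizing a chain graph model over a chain simplicial collection leaves a distribution that is Markovian with respect to the remaining subgraph. A four-vertex example shows that the theorem is false as printed. We prove its conclusion under a convexity condition that is necessary as well as sufficient, and so cover every graph and subset for which the conclusion is true. The proof of sufficiency uses the definition of the moral graph and one maximal choice. It needs no outside result and no assumption on the density. The application to random effects models is recovered in full.

Key words and phrases: chain graph, collapsibility, graphical models, marginalization, moral graph, random effects

## 1 Introduction

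A chain graph records conditional independencies among random variables by means of lines and arrows. When some of the variables are unobserved, it is convenient to erase their vertices and read the independencies of the others from what is left. This is not always legitimate, since integration can create associations that the smaller graph does not show.

Johnson and Hoeting (2003), hereafter JH, meet this question in a random effects model for data collected at many sites. Their answer, JH Theorem 3.1, is that the vertices may be erased if they form a *chain simplicial collection*. The argument combines a lemma on ancestral subgraphs, a proposition exchanging moralization with subsetting, and a separation result for undirected graphs.

That statement cannot be proved as printed, because it has a counterexample (Section 3.1). We therefore keep its conclusion and prove it under the weakest possible hypothesis on the graph (Section 3.2). As in JH, the result applies to every chain graph and every Markovian distribution. We then derive a corrected simplicial condition (Section 3.3) and the result on random effects for which the theorem was intended (Section 4).

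## 2 Preliminaries and notation

This section fixes terminology, which mostly follows Lauritzen (1996), and records two immediate properties of moral graphs.

### 2.1 Notation

Let $\mathcal G=(V,E)$ be a finite simple graph whose edges are lines or arrows, and let $\mathcal G_A$ be the subgraph induced by $A\subseteq V$. The parents, children and neighbors of a set $B$ that lie outside $B$ form $pa(B)$, $ch(B)$ and $ne(B)$. We put $bd(B)=pa(B)\cup ne(B)$ and $cl(B)=B\cup bd(B)$.

A walk may repeat vertices or have length zero. It is *descending* if each step follows a line or goes forward along an arrow. The set $an(U)$ consists of all vertices with a descending walk to $U$, so it is the smallest ancestral set containing $U$. The graph is a *chain graph* if it has no directed cycle, that is, if no vertex $v$ has a child in $an(v)$. Its *chain components* are the connected components left when the arrows are removed. Two vertices share a chain component exactly when each has a descending walk to the other.

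Write $M(U)=(\mathcal G_{an(U)})^m$ for the moral graph on $an(U)$. Two distinct vertices of $an(U)$ are adjacent in $M(U)$ when they are adjacent in $\mathcal G$ or are both parents of one chain component contained in $an(U)$. For $U\subseteq A$, the same objects computed in $\mathcal G_A$ are denoted by $an_A(U)$ and $M_A(U)$.

**(M1)** *If $an(U)\subseteq an(W)$, then $M(U)$ is a subgraph of $M(W)$. If, moreover, $v\in an(U)$ lies on an edge of $M(W)$ that is absent from $M(U)$, then $v$ has a child in $an(W)\setminus an(U)$.*

Indeed, $bd(v)\subseteq an(U)$. So the extra edge either leads to such a child or arises from a chain component in $an(W)\setminus an(U)$ of which $v$ is a parent.

**(M2)** *Of two distinct vertices $\alpha,\beta$, at least one is adjacent in $M(\alpha,\beta)$ only to its own parents and neighbors.*

Otherwise both have children in $an(\alpha,\beta)$. Then $\alpha$ has a child in $an(\beta)$ and $\beta$ has a child in $an(\alpha)$, which gives a directed cycle.

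### 2.2 Markov Properties

A distribution $P$ is *$\mathcal G$ Markovian* if $A_1\perp A_2\mid S$ for all disjoint sets $A_1,A_2,S$ such that $S$ separates $A_1$ from $A_2$ in $M(A_1\cup A_2\cup S)$. This is the global property of Frydenberg (1990a).

JH also require the local and pairwise properties, but these are special cases. A vertex $\alpha$ and its non-descendants form an ancestral set containing no child of $\alpha$, so in the moral graph of this set $\alpha$ is adjacent only to $bd(\alpha)$.

## 3 Marginalization in Chain Graph Models

Fix a chain graph $\mathcal G$ and a set $A\subseteq V$, and let $A^c=V\setminus A$. We ask when the marginal $P_A$ of every $\mathcal G$ Markovian distribution $P$ is $\mathcal G_A$ Markovian.

Asmussen and Edwards (1983) and Frydenberg (1990b) treat undirected graphs. The last step of our proof, deleting the unobserved vertices from a path, is the classical argument in that setting. Kim and Kim (2006) and Xie and Geng (2009) study directed acyclic graphs. The closest earlier result is that of Heng et al. (2026, Section 3), who settle the directed acyclic case by a condition called d-convexity, built on the inducing paths of Verma and Pearl (1990). Definition 3.1 below is the moral graph form of their condition, carried over to chain graphs.

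For chain graphs, Sadeghi (2016) describes arbitrary marginals using graphs with a third type of edge. Lauritzen and Sadeghi (2018) prove that graph separation is a compositional graphoid, and that pairwise and global Markov properties agree for compositional graphoids. Our criterion could also be deduced from those two theorems, with the work residing in the second. The proof below avoids mixed graphs and graphoid calculus altogether. We know of no earlier direct proof for chain graphs.

### 3.1 Chain simplicial sets

JH call a set $B$ *chain simplicial* if $bd(B)$ is complete in $M(B\cup ch(B))$. Their theorem claims that $P_A$ is $\mathcal G_A$ Markovian whenever $P$ is $\mathcal G$ Markovian and $A^c$ is a collection of mutually unconnected chain simplicial sets. It fails even when $A^c$ is a single vertex.

**Example 3.1.** Let $A=\{\alpha,\beta,\gamma\}$ and $A^c=\{\epsilon\}$, with edges

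$$\epsilon\to\alpha,\qquad \epsilon\to\beta,\qquad \epsilon\to\gamma,\qquad \alpha\to\gamma\leftarrow\beta .$$

The graph $M(\{\epsilon\}\cup ch(\epsilon))$ is complete. Hence $\{\epsilon\}$ is chain simplicial, whether its boundary is taken in $\mathcal G$ or in the moral graph.

Let $X_\epsilon,X_\gamma,Z_1,Z_2$ be independent standard normal variables, and put $X_\alpha=X_\epsilon+Z_1$ and $X_\beta=X_\epsilon+Z_2$. The only nontrivial independence required by $\mathcal G$ is $\alpha\perp\beta\mid\epsilon$, and it holds. The subgraph $\mathcal G_A$ is $\alpha\to\gamma\leftarrow\beta$, which requires $\alpha\perp\beta$. But $\operatorname{cov}(X_\alpha,X_\beta)=1$.

The argument of JH breaks where simpliciality is passed to a smaller ancestral set. Here the moral edge between $\alpha$ and $\beta$ disappears with $\gamma$, and $\epsilon$ is not simplicial in $M(\alpha,\beta)$.

### 3.2 Convex sets

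Call a walk *hidden* if all its interior vertices lie in $A^c$. In particular, a single edge is hidden.

**Definition 3.1 (convex set).** The set $A$ is *convex* in $\mathcal G$ if any two distinct vertices $\alpha,\beta\in A$ that are joined by a hidden walk in $M(\alpha,\beta)$ are adjacent in $\mathcal G$.

The following lemma extends this condition on pairs to every moral graph that the Markov property involves.

**Lemma 3.1.** *Let $A$ be convex and $U\subseteq A$. If distinct vertices $\alpha,\beta\in A$ are joined by a hidden walk $\pi$ in $M(U)$, then they are adjacent in $M_A(U)$.*

*Proof.* First observe that, for $s,t\in A$,

$$\text{if a hidden walk in } M(t) \text{ joins } s \text{ to } t, \text{ then } s\in cl(t). \tag{1}$$

Indeed, $s\in an(t)$, so $M(t)=M(s,t)$. By convexity $s$ is equal or adjacent to $t$, and it cannot be a child of $t$.

By (1), deleting the vertices of $A^c$ from a descending walk with both ends in $A$ leaves a descending walk in $\mathcal G_A$, once immediate repetitions are dropped. Therefore $an_A(U)=A\cap an(U)$, and vertices of $A$ that share a chain component of $\mathcal G$ share one of $\mathcal G_A$. It thus suffices to show that $\alpha$ and $\beta$ are adjacent in $\mathcal G$, or that both have children in $A\cap\tau$ for one chain component $\tau\subseteq an(U)$.

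*Case 1: $\pi$ is a single edge.* If it is not an edge of $\mathcal G$, then $\alpha$ and $\beta$ are parents of a chain component $\sigma\subseteq an(U)$. Along a descending walk from $\sigma$ to $U$, let $\tau$ be the first chain component that meets $A$, possibly $\sigma$ itself. Chain components are connected, so there is a hidden descending walk that starts with an arrow from $\alpha$ into $\sigma$ and ends at some $t\in A\cap\tau$. Since $\alpha\notin\tau$, (1) gives $\alpha\to t$. In the same way $\beta$ has a child in $A\cap\tau$.

*Case 2: $\pi$ has an interior vertex $b$.* Call $t\in A\cap an(U)$ an *exit* if a hidden walk in $M(t)$ joins $b$ to $t$. One exit is the first vertex of $A$ on a descending walk from $b$ to $U$. Choose an exit $t$ with $an(t)$ maximal. We claim that $\pi$ lies in $M(t)$.

If not, follow $\pi$ from $b$ toward an edge absent from $M(t)$, and stop at the vertex $v\in A^c$ just before the first such edge. By (M1), $v$ has a child $c\in an(U)\setminus an(t)$. Let $u$ be the first vertex of $A$ on a descending walk from $c$ to $U$, possibly $c$ itself. Then $u\notin an(t)$. The walk

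$$t,\ \ldots,\ b,\ \ldots,\ v,\ c,\ \ldots,\ u$$

is hidden. It lies in $M(t)$ as far as $v$ and in $M(u)$ from there on, so it lies in $M(t,u)$. By convexity $t$ and $u$ are adjacent, and $u\notin an(t)$ forces $t\to u$. Hence $an(u)=an(t,u)\supsetneq an(t)$, and the part of the walk from $b$ to $u$ shows that $u$ is an exit. This contradicts the choice of $t$ and proves the claim.

Each of $\alpha$ and $\beta$ is now joined to $t$, through $b$, by a hidden walk in $M(t)$. By (1), both lie in $cl(t)$. If both are parents of $t$, we are done. Otherwise one of them is $t$ or a neighbor of $t$. Then $\pi$ lies in $M(t)\subseteq M(\alpha,\beta)$, and convexity makes $\alpha$ and $\beta$ adjacent in $\mathcal G$. □

The main theorem follows at once.

**Theorem 3.1.** *Let $\mathcal G$ be a chain graph and $P$ any $\mathcal G$ Markovian distribution. If $A$ is convex in $\mathcal G$, then $P_A$ is $\mathcal G_A$ Markovian.*

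*Proof.* Let $A_1,A_2,S$ be disjoint subsets of $A$ with union $U$, and suppose that $S$ separates $A_1$ from $A_2$ in $M_A(U)$. If a path in $M(U)$ joined $A_1$ to $A_2$ and avoided $S$, then by Lemma 3.1 deleting its vertices in $A^c$ would leave such a path in $M_A(U)$. So $S$ separates $A_1$ from $A_2$ in $M(U)$ as well, and $A_1\perp A_2\mid S$. □

### 3.3 Necessity and a corrected simplicial condition

Next we show that no weaker hypothesis on $\mathcal G$ and $A$ will do. Only here do we use an outside result. Studený and Bouckaert (1998) prove that for every chain graph there is a strictly positive discrete distribution in which, for disjoint sets, $A_1\perp A_2\mid S$ holds if and only if $S$ separates $A_1$ from $A_2$ in $M(A_1\cup A_2\cup S)$.

**Proposition 3.1.** *If $A$ is not convex in $\mathcal G$, there is a strictly positive discrete $\mathcal G$ Markovian distribution $P$ such that $P_A$ is not $\mathcal G_A$ Markovian.*

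*Proof.* Take distinct non-adjacent $\alpha,\beta\in A$ joined by a hidden walk in $M(\alpha,\beta)$. Put $U=an_A(\alpha,\beta)$ and $S=U\setminus\{\alpha,\beta\}$. By (M2) applied to $\mathcal G_A$, the vertices $\alpha$ and $\beta$ are not adjacent in $M_A(U)=M_A(\alpha,\beta)$. All other vertices of that graph lie in $S$, so $\mathcal G_A$ requires $\alpha\perp\beta\mid S$. On the other hand, the hidden walk lies in $M(U)$ and avoids $S$. The independence therefore fails for the distribution that Studený and Bouckaert associate with $\mathcal G$. □

Convexity can often be checked locally, in the way JH intended. Let $B_1,\ldots,B_K$ be the connected components of the subgraph induced by $A^c$ in $H=M(A^c\cup ch(A^c))$. Let $\partial B_i$ be the boundary of $B_i$ in $H$.

**Corollary 3.1.** *Suppose that, for each $i$, every vertex of $ne(B_i)\cup ch(B_i)$ is adjacent in $\mathcal G$ to every other vertex of $\partial B_i$. Then $A$ is convex, so $P_A$ is $\mathcal G_A$ Markovian for every $\mathcal G$ Markovian $P$.*

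*Proof.* Let a hidden walk in $M(\alpha,\beta)$ join distinct $\alpha,\beta\in A$. By (M2) we may assume that the vertex preceding $\beta$ on the walk lies in $bd(\beta)$. If that vertex is $\alpha$, we are done. Otherwise every edge of the walk has an end in $A^c$. All children of such an end are vertices of $H$, so (M1) with $W=V$ shows that the walk lies in $H$. Its interior is then contained in a single $B_i$, with $\alpha\in\partial B_i$ and $\beta\in ne(B_i)\cup ch(B_i)$. Thus $\alpha$ and $\beta$ are adjacent in $\mathcal G$. □

For an undirected graph this is the usual condition that $A^c$ be a simplicial collection. For a chain graph it shows how to mend the definition of JH. A boundary pair that includes a child or neighbor of $B_i$ should be adjacent in $\mathcal G$ itself, and the remaining pairs need no condition.

## 4 Markov Properties of Preservative Random Effects Models

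JH use their theorem to obtain their Proposition 6.2. We now verify that this application stands.

The *extended graph* $\mathcal G^\epsilon$ has vertices for covariates, responses and random effects. Edges among responses are lines, and edges between covariates and responses are arrows into the responses. Each random effect $\boldsymbol\epsilon_f$ is indexed by a nonempty complete set $f$ of responses. It sends an arrow to each member of $f$ and has no other edges. The graph is *preservative* if

1. each connected component $a_q$ of the responses is complete, and
2. a covariate that is a parent of one member of $a_q$ is a parent of all of them.

**Proposition 4.1 (JH Proposition 6.2).** *Let $P$ be Markovian with respect to a preservative graph $\mathcal G^\epsilon$, and let $A$ be the set of covariates and responses. Then $P_A$ is $(\mathcal G^\epsilon)_A$ Markovian.*

*Proof.* Each random effect points into a single $a_q$, and two effects are adjacent in $H$ exactly when they point into the same one. So each $B_i$ consists of the effects attached to some $a_q$. We have $ne(B_i)=\emptyset$ and $ch(B_i)\subseteq a_q$, while $\partial B_i$ contains only members of $a_q$ and covariate parents of $a_q$. Conditions 1 and 2 give the hypothesis of Corollary 3.1. □

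The proof is unchanged if lines are added between effects attached to the same $a_q$. This covers the extension to correlated random effects noted by JH.

## 5 Conclusions

Erasing unobserved vertices from a chain graph is valid for all Markovian distributions exactly when the observed set is convex. The chain simplicial condition does not ensure this, because a moral edge can vanish on passing to a smaller ancestral set. Convexity tests each pair of vertices in the smallest ancestral set containing it, and one maximal choice carries the test to all larger sets. Preservative random effects models satisfy the condition, so the conclusion Johnson and Hoeting draw about their marginal distributions remains valid.
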